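\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\FTL}{\mathrm{FTL}}
\newcommand{\FRL}{\mathrm{FRL}}

\begin{document}
\title{Sharp Regret Constants in the Random-Order Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling an adversarial input restores stochastic regret rates in several online problems. Rates alone do not say which algorithm is best on a shuffled input, or whether the stochastic, random-order and adversarial models differ when all three give $\sqrt T$ regret.

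We determine the leading term of the random-order minimax regret under full feedback, for a family of problems that includes experts and all VC classes. It is $\gamma\sqrt T$, where $\gamma$ is a Gaussian width of the problem. For thresholds on the line, $\gamma=\sqrt{2/\pi}$. A single algorithm attains this value on every problem in the family, with no parameters and no knowledge of $T$: it follows the leader on a window of random length. For experts and classification, the ordinary leader is worse by a factor of exactly $\pi/2$. With three or more experts, the three input models have three different constants, and no algorithm is optimal in both the stochastic and the random-order model.
\end{abstract}

\section{Introduction}

In the random-order model, an adversary decides which $T$ losses the learner will face, and chance decides when each one arrives. The model describes any learner that makes one pass over a shuffled dataset. \citet{BCC25} placed it between the two classical input models,
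\[
\emph{i.i.d.}\preceq\emph{random-order}\preceq\emph{adversarial},
\]
and gave evidence that it behaves like the first. Their \textsc{Simulation} template trains a stochastic algorithm on resampled data, and has regret $O(\sqrt{T\log T}+d\log T)$ for experts with delay $d$. For classification with VC dimension $v$, they bound the regret of empirical risk minimization by $8\sqrt{vT\log(T/v)}$. Their example of a stochastic algorithm that suffers in random order is built for the purpose: it tests its input for repeated values.

We ask how far these two bounds can be lowered, and whether the algorithms behind them are the right ones. The answers lie in the leading constant, where the three models turn out to be different.

\subsection{Our Results}

We fix a full-feedback problem that satisfies a standard entropy condition and let $T$ grow. Its random-order minimax regret is then
\[
(\gamma+o(1))\sqrt T,
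\]
with $\gamma$ given by the Gaussian formula~\eqref{eq:gamma}. The lower bound (Lemma~\ref{lem:lower}) comes from a classical argument. What is new is that it is attained (Theorem~\ref{thm:main}), by the same algorithm for every problem. That algorithm solves one empirical risk minimization per round.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Problem & Random-order minimax & Leader, random order & Adversarial minimax\\
\midrule
2 experts & $1/\sqrt{2\pi}\approx0.399$ & $0.627$ & $0.399$\\
3 experts & $\sqrt{3/(4\pi)}\approx0.489$ & $0.767$ & $0.532$\\
4 experts & $\sqrt3\arccos(-\frac13)/\pi^{3/2}\approx0.594$ & $0.934$ & $0.627$\\
Thresholds & $\sqrt{2/\pi}\approx0.798$ & $1.253$ & $\infty$\\
Intervals & $\sqrt{\pi/2}\approx1.253$ & $1.969$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Limits of worst-case regret divided by $\sqrt T$. The last column is from earlier work.}
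\end{table}

\paragraph{Follow-the-Leader} Against the best action in hindsight, \textsc{Follow-the-Leader} (FTL, that is, empirical risk minimization) has the optimal constant $\gamma$ on i.i.d.\ inputs (Theorem~\ref{thm:iid}). In random order, with the same benchmark, its constant for experts and classification is exactly $\frac\pi2\gamma$ (Theorem~\ref{thm:ftl}). So the most common stochastic algorithm already separates the two models.

\paragraph{Prediction with Experts and Delays} The constant $\gamma_k$ for $k$ experts is the value of a finite-dimensional maximization, and delays $d=o(\sqrt T)$ do not change it (Corollary~\ref{cor:experts}). It is strictly above the stochastic constant for all $k\ge2$, and strictly below the adversarial one for all $k\ge3$ (Theorem~\ref{thm:strict}). Ignorance of the horizon is free. In the adversarial model, it raises the constant for two experts from $0.399$ to $0.653$ \citep{HLPR20}.

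\paragraph{Online Classification} For every VC class, $\gamma$ is the largest Gaussian width of the class over distributions on the domain (Theorem~\ref{thm:vc}). A proper learner attains it, and improper learners cannot do better.

\paragraph{Discussion} As in \citet{BCC25}, stochastic regret is measured against the action with the best mean. The gap between the stochastic and random-order \emph{minimax} constants is due to this benchmark, and it closes if hindsight is used in both models. It nevertheless forces a choice between algorithms. With $k$ experts, every algorithm whose stochastic constant is below $\gamma_k$ has a random-order constant above $\gamma_k$ (Theorem~\ref{thm:both}). The same proof shows that \textsc{Simulation}, run with FTL, is not optimal.

\subsection{Our Techniques}

\paragraph{Sample Size as an Angle} Write a sample size as $n=T\sin^2\theta$. The leader of $n$ shuffled outcomes approximately maximizes $G\cos\theta-\sqrt T\Delta\sin\theta$, where $G$ is a Gaussian process and $\Delta$ is the vector of gaps. Let $\Phi(\theta)$ be the expected maximum. We show that the excess loss of this leader on the next outcome is about $-\Phi'(\theta)/\sqrt{T-n}$. The argument uses only supporting lines, so it needs no stability or uniqueness of the leader.

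\paragraph{Making the Regret Telescope} Suppose that each sample size $n$ is used in about $\frac12\sqrt{T/n}$ rounds. Then the regret is about $-\sqrt T\int\Phi'(\theta)\,d\theta$, and the dependence on the gaps telescopes away. FTL uses each size once, which produces the factor $\pi/2$. The right frequencies depend on $T$, but a rule that ignores $T$ realizes them. Half of the time, use the whole past. Otherwise, use a fraction $U^2$ of it, with $U$ uniform in $[0,1]$.

\subsection{Further Related Work}

\paragraph{Exact Constants for Experts} The adversarial constant was found for two experts by \citet{Cover65}, for three by \citet{ABG17}, for four by \citet{BEZ20}, and for five by \citet{CD26a}. From six experts on, no single rank-ordered adversary is globally optimal \citep{CD26b}. Lower bounds through maxima of Gaussians appear in \citet{CFH97}, \citet{AABR09} and \citet{KKW20}, and Lemma~\ref{lem:lower} is a version of their argument. \citet{Kot18} proved that FTL is minimax on stochastic inputs with independent binary losses.

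\paragraph{Random Order and Related Models} Random-order regret bounds are also known for convex optimization \citep{GKL20,SKM21} and in small-loss form \citep{SY26}. \citet{LS26} study classification after a random preview of the input. These works concern the order of the regret rather than its constant. When the unlabeled sequence is known in advance, the minimax regret of binary prediction is exactly a Rademacher average \citep{CFH97}. Theorem~\ref{thm:vc} gives the Gaussian counterpart of that value without such knowledge.

\paragraph{Subsampled Leaders} Randomly discarding past losses is known to make FTL a no-regret algorithm against an adversary \citep{EKW14,LT18}. Here the discarded fraction is itself random, and its law is what gives the optimal constant.

\section{Model}\label{sec:model}

A problem consists of outcomes $\cZ$, actions $\cF$, and a loss $\ell:\cF\times\cZ\to[0,1]$. In round $t$ the learner picks $a_t$, pays $\ell(a_t,z_t)$, and observes $z_t$. To avoid questions of measurability, every distribution $P$ on $\cZ$ has finite support. We assume that the loss vectors on any finite set of outcomes form a closed set, so that minima are attained. A \emph{leader} of a sample is an action of least total loss on it, with ties broken by a fixed rule.

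Let $\|a-a'\|_P^2=\E_{z\sim P}(\ell(a,z)-\ell(a',z))^2$. We assume throughout that there are $C_0$ and $p\in(0,2)$ such that, for all $P$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:entropy}
\cF\text{ is covered by at most }\exp(C_0\delta^{-p})\text{ balls of radius }\delta\text{ in }\|\cdot\|_P.
\end{equation}
This holds for finite action sets, for VC classes \citep{Hau95}, and for Lipschitz losses on compact subsets of a Euclidean space. The notation $O(\cdot)$, $o(\cdot)$ may depend on the problem. In upper bounds it never depends on the input.

\subsection{Notions of Regret}

A random-order input is a multiset $\cS$ of $T$ outcomes, revealed in uniformly random order. The regret of an algorithm $\cA$ is
\[
R_T(\cA,\cS)=\E\sum_{t=1}^T\ell(a_t,z_t)-\min_a\sum_{z\in\cS}\ell(a,z),
\qquad R_T^{\RO}(\cA)=\sup_{\cS}R_T(\cA,\cS).
\]
The adversarial regret $R_T^{\mathrm{ADV}}(\cA)$ is the same supremum, taken over fixed sequences. For a distribution $P$, let $\mu_P(a)=\E_{z\sim P}\ell(a,z)$ and $\Delta_P=\mu_P-\min\mu_P$. On i.i.d.\ outcomes from $P$ we consider both
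\[
R_T^{\iid}(\cA,P)=\E\sum_{t=1}^T\Delta_P(a_t)
\qquad\text{and}\qquad
\bar R_T(\cA,P)=\E_{\cS\sim P^T}R_T(\cA,\cS).
\]
The first is the stochastic regret, and $R_T^{\iid}(\cA)$ is its supremum over $P$. The second is the expected regret against the best action in hindsight, since an i.i.d.\ sample is uniformly ordered given its multiset. All our lower bounds allow $\cA$ to know $T$.

\subsection{The Gaussian Constant}

Let $G_P$ be the centered Gaussian process on $\cF$ with the covariance of $\ell(\cdot,z)$ under $P$. For $u\ge0$, define
\begin{equation}\label{eq:gamma}
\psi_P(u)=\E\max_a\big(G_P(a)-u\Delta_P(a)\big),\qquad
\Gamma(u)=\sup_P\psi_P(u),\qquad
\gamma=\lim_{u\to\infty}\Gamma(u).
\end{equation}
Each $\psi_P$ is nonnegative, nonincreasing and convex, so the limit exists. We call a problem \emph{balanced} if $\gamma=\sup\{\psi_P(0):\Delta_P\equiv0\}$. We will see that experts and classification are balanced.

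We compare $G_P$ with the normalized error of the first $n$ outcomes,
\[
Y_n(a)=u_n\Big(\mu_P(a)-\frac1n\sum_{t=1}^n\ell(a,z_t)\Big).
\]
For i.i.d.\ inputs, set $u_n=\sqrt n$ and $m_n=n$. For a random-order input and $1\le n<T$, let $P$ be the uniform distribution on $\cS$, and set
\[
u_n=\sqrt{\frac{nT}{T-n}},\qquad m_n=\min\{n,T-n\}.
\]
The following lemma is proved in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
There are $K\ge1$ and $\kappa\in(0,1/16]$, depending only on $C_0$ and $p$, with the following properties. For both kinds of input and every bounded $b:\cF\to\mathbb R$,
\[
\big|\E\sup(Y_n+b)-\E\sup(G_P+b)\big|\le\omega_n:=Km_n^{-\kappa}.
\]
Moreover, $\E\sup|Y_n|\le K$, $\E\sup|G_P|\le K$, and, for $\delta\in(0,1]$,
\[
\E\sup_{\|a-a'\|_P\le\delta}|G_P(a)-G_P(a')|\le K\delta^{1-p/2}.
\]
\end{lemma}

From now on $c=\kappa/10$, and we omit the subscript $P$ when it is clear.

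\section{A Separation for Follow-the-Leader}

We begin with a lower bound for all algorithms. We then show that FTL meets it on i.i.d.\ inputs and misses it in random order.

\begin{lemma}\label{lem:lower}
Every algorithm satisfies $R_T^{\RO}(\cA)\ge\sup_P\bar R_T(\cA,P)\ge\gamma\sqrt T-O(T^{1/2-c})$.
\end{lemma}
\begin{proof}
The first inequality is an averaging argument. For i.i.d.\ outcomes, the total loss of $a$ is $T\min\mu-\sqrt T\big(Y_T(a)-\sqrt T\Delta(a)\big)$. Lemma~\ref{lem:clt} therefore gives
\begin{equation}\label{eq:bench}
\bar R_T(\cA,P)=R_T^{\iid}(\cA,P)+\sqrt T\,\psi_P(\sqrt T)+O(T^{1/2-\kappa}).
\end{equation}
The first term is nonnegative, and $\Gamma(\sqrt T)\ge\gamma$.
\end{proof}

Let $\hat a_n$ be the leader of the first $n$ outcomes, and put $B_n=\E Y_n(\hat a_n)$ and $D_n=\E\Delta(\hat a_n)$. In random order, its excess loss on the next outcome is
\[
r_n=\E\ell(\hat a_n,z_{n+1})-\min\mu.
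\]
The next lemma says that the line $u\mapsto B_n-uD_n$ nearly supports $\psi$ at $u_n$.

\begin{lemma}\label{lem:leader}
For both kinds of input, $0\le u_nD_n\le B_n\le K$, and
\begin{equation}\label{eq:tangent}
B_n-uD_n\le\psi(u)+\omega_n\quad\text{for all }u\ge0,
\qquad B_n-u_nD_n\ge\psi(u_n)-\omega_n.
\end{equation}
In random order,
\begin{equation}\label{eq:risk}
r_n=D_n+\frac{u_n}TB_n,
\qquad 0\le r_n\le\frac K{\sqrt n}+\frac K{\sqrt{T-n}}.
\end{equation}
\end{lemma}
\begin{proof}
The leader maximizes $Y_n-u_n\Delta$. Thus $B_n-uD_n\le\E\max(Y_n-u\Delta)$, with equality at $u=u_n$, and Lemma~\ref{lem:clt} gives~\eqref{eq:tangent}. Evaluating the maximum at a fixed action of zero gap shows that $B_n-u_nD_n\ge0$. Also $B_n\le\E\sup|Y_n|\le K$.

In random order, $z_{n+1}$ is uniform among the $T-n$ remaining outcomes. Hence
\begin{equation}\label{eq:next}
\E[\ell(a,z_{n+1})\mid z_1,\dots,z_n]=\mu(a)+\frac n{T-n}\cdot\frac{Y_n(a)}{u_n}=\mu(a)+\frac{u_n}TY_n(a).
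\end{equation}
This gives the identity for $r_n$. The bound follows from $u_n\ge\sqrt n$ and $u_n/T\le(T-n)^{-1/2}$.
\end{proof}

\subsection{Stochastic Inputs}

\begin{theorem}\label{thm:iid}
We have $\sup_P\bar R_T(\FTL,P)=(\gamma+o(1))\sqrt T$. If $\gamma>0$, then
\[
\limsup_{T\to\infty}R_T^{\iid}(\FTL)/\sqrt T<\gamma.
\]
\end{theorem}
\begin{proof}
Let $\varphi(s)=\psi_P(s\sqrt T)$. Fix $\eta=1/J$ for an integer $J\ge4$, and write $\varphi_j=\varphi(j\eta)$. The stochastic regret is at most $1+\sum_{n<T}D_n$. Since $D_n\le K/\sqrt n$, the terms with $n<4\eta^2T$ sum to $O(\eta\sqrt T)$.

For $2\le j<J$, at most $(2j+1)\eta^2T+1$ indices satisfy $j\eta\le\sqrt{n/T}<(j+1)\eta$. For each of them, \eqref{eq:tangent} with $u=u_n-\eta\sqrt T$ and the convexity of $\varphi$ give
\[
\eta\sqrt T\,D_n\le\varphi_{j-1}-\varphi_j+2\omega_n.
\]
Summing by parts and using that $\varphi$ is nonincreasing,
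\begin{align*}
\frac{R_T^{\iid}(\FTL,P)}{\sqrt T}
&\le\eta\sum_{j=2}^{J-1}(2j+1)(\varphi_{j-1}-\varphi_j)+O(\eta)+o(1)\\
&\le2\int_\eta^1\varphi(s)\,ds-2\varphi(1)+O(\eta)+o(1).
\end{align*}
Now $\varphi(\eta)\le\Gamma(\eta\sqrt T)=\gamma+o(1)$. By convexity, the integral is bounded by one trapezoid, and also by two trapezoids that meet at $1/2$. As $\eta$ is arbitrary, we obtain, uniformly in $P$,
\begin{equation}\label{eq:two}
\frac{R_T^{\iid}(\FTL,P)}{\sqrt T}\le\min\Big\{\gamma-\varphi(1),\ \frac\gamma2+\varphi\big(\tfrac12\big)\Big\}+o(1).
\end{equation}
The first bound, with~\eqref{eq:bench} and Lemma~\ref{lem:lower}, proves the first statement.

Suppose $\gamma>0$. Let $a^\star$ have zero gap, and set $X=G-G(a^\star)$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\sup X)\le1$, so $\E(\sup X)^2\le K^2+1$. We can thus choose $M$ and $\delta$, independently of $P$ and $T$, such that
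\[
\E(\sup X-M/2)_+\le\gamma/16\qquad\text{and}\qquad K\delta^{1-p/2}\le\gamma/16.
\]
If every action with $\sqrt T\Delta(a)\le M$ is within distance $\delta$ of $a^\star$, then $\varphi(1/2)\le\gamma/8$. Otherwise, one such action has $\operatorname{Var}X(a)\ge\delta^2-M^2/T$. Then $\varphi(1)\ge\E(X(a)-M)_+$, which is bounded away from zero for large $T$. In both cases, \eqref{eq:two} stays a fixed amount below $\gamma$.
\end{proof}

\subsection{Random-Order Inputs}

The following estimate is the core of the paper. It identifies a weighted sum of the $r_n$ that telescopes.

\begin{lemma}\label{lem:key}
For every random-order input and every integer $j$ with $T^{1/4}\le j<T$,
\[
\tau_j:=\sum_{n=j}^{T-1}(\sqrt{n+1}-\sqrt n)\,r_n\le\sqrt{1-j/T}\;\psi\big(\sqrt j/2\big)+O(T^{-c}).
\]
\end{lemma}
\begin{proof}
We may assume that $T$ is large. Let $\theta_n=\arcsin\sqrt{n/T}$, so that $u_n=\sqrt T\tan\theta_n$. On $[0,\pi/2)$ define
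\[
\Phi(\theta)=\cos\theta\cdot\psi(\sqrt T\tan\theta).
\]
This function is nonincreasing and takes values in $[0,K]$.

\begin{claim}\label{cl:angle}
For $0<h\le\theta_n$,
\[
\sqrt{T-n}\;r_n\le\frac{\Phi(\theta_n-h)-\Phi(\theta_n)+2\omega_n}h+\frac{Kh}2.
\]
\end{claim}
\begin{proof}
Let $L(\theta)=B_n\cos\theta-\sqrt TD_n\sin\theta$. By~\eqref{eq:tangent}, $L\le\Phi+\omega_n$ everywhere and $L(\theta_n)\ge\Phi(\theta_n)-\omega_n$. By~\eqref{eq:risk},
\[
-L'(\theta_n)=\sqrt T\cos\theta_n\Big(D_n+\frac{u_n}TB_n\Big)=\sqrt{T-n}\;r_n.
\]
Finally, $L''=-L\ge-K$, so $L(\theta_n-h)\ge L(\theta_n)-hL'(\theta_n)-Kh^2/2$. Rearranging proves the claim.
\end{proof}

By~\eqref{eq:risk}, the terms of $\tau_j$ with $n>T-T^{1/4}$ sum to $O(T^{-3/8})$. Consider any other term, and put $\eta=T^{-\kappa/8}$. Then $\omega_n\le K\eta^2$. Since $\theta_n\ge\sqrt{n/T}$, we also have
\[
\frac{\theta_{n+1}-\theta_n}{\theta_n}\le\frac{\sqrt T}{2n\sqrt{T-n-1}}=O(T^{-1/4})\le\eta^2.
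\]
For $\theta\in[\theta_n,\theta_{n+1}]$, the number $h=\theta_n-(1-\eta)\theta$ therefore lies between $\eta(1-\eta)\theta$ and $\eta\theta$. Claim~\ref{cl:angle} and $\Phi(\theta_n)\ge\Phi(\theta)$ give
\begin{equation}\label{eq:pointwise}
\sqrt{T-n}\;r_n\le\frac{\Phi((1-\eta)\theta)-\Phi(\theta)}{\eta(1-\eta)\theta}+O\Big(\frac\eta\theta\Big).
\end{equation}
Concavity of the sine implies $\sqrt{n+1}-\sqrt n\le\sqrt{T-n}\,(\theta_{n+1}-\theta_n)$. Hence the $n$-th term of $\tau_j$ is at most the integral of the right side of~\eqref{eq:pointwise} over $[\theta_n,\theta_{n+1}]$. The integrand is nonnegative, and a change of variable gives
\[
\int_{\theta_j}^{\pi/2}\frac{\Phi((1-\eta)\theta)-\Phi(\theta)}\theta\,d\theta
\le\int_{(1-\eta)\theta_j}^{\theta_j}\frac{\Phi(\theta)}\theta\,d\theta
\le\Phi((1-\eta)\theta_j)\log\frac1{1-\eta}.
\]
Thus $\tau_j\le\Phi((1-\eta)\theta_j)+O(\eta\log T)$. To finish, note that $\cos((1-\eta)\theta_j)\le\sqrt{1-j/T}+2\eta$ and $\sqrt T\tan((1-\eta)\theta_j)\ge\sqrt j/2$.
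\end{proof}

\begin{theorem}\label{thm:ftl}
We have $R_T^{\RO}(\FTL)\le(\frac\pi2\gamma+o(1))\sqrt T$. For balanced problems, equality holds under every tie-breaking rule.
\end{theorem}
\begin{proof}
The regret of FTL is $\sum_{n<T}r_n$ plus a term in $[0,1]$ for the first round. Let $j_0=\lceil T^{1/4}\rceil$. The terms with $n<j_0$ sum to $O(T^{1/8})$. For the others, write $r_n=(\sqrt{n+1}+\sqrt n)(\tau_n-\tau_{n+1})$, with $\tau_T=0$. Summation by parts and Lemma~\ref{lem:key} yield
\begin{align*}
\sum_{n=j_0}^{T-1}r_n&=O(T^{1/8})+\sum_{j=j_0+1}^{T-1}(\sqrt{j+1}-\sqrt{j-1})\,\tau_j\\
&\le\Gamma(T^{1/8}/2)\int_0^T\sqrt{\frac{1-x/T}x}\,dx+O(T^{1/2-c}).
\end{align*}
The integral equals $\frac\pi2\sqrt T$, which proves the upper bound.

For the lower bound, fix $Q$ with $\Delta_Q\equiv0$. Let $\cS$ contain each outcome $z$ either $\lfloor TQ(z)\rfloor$ or $\lceil TQ(z)\rceil$ times. Its empirical law $P$ has $\sup\Delta_P=O_Q(1/T)$ and $\psi_P(0)\to\psi_Q(0)$. Fix $\varepsilon>0$. For $\varepsilon T\le n\le(1-\varepsilon)T$ we have $u_n\le\sqrt{T/\varepsilon}$, so Lemma~\ref{lem:leader} gives
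\[
B_n\ge\psi_P(u_n)-\omega_n\ge\psi_Q(0)-o(1).
\]
Since $r_n\ge u_nB_n/T\ge0$ for every $n$,
\[
\liminf_{T\to\infty}\frac{R_T(\FTL,\cS)}{\sqrt T}\ge\psi_Q(0)\int_\varepsilon^{1-\varepsilon}\sqrt{\frac x{1-x}}\,dx.
\]
The integral tends to $\pi/2$ as $\varepsilon\to0$. Taking the supremum over $Q$ completes the proof.
\end{proof}

\section{An Optimal Algorithm: Follow-the-Recent-Leader}

The two terms of $r_n$ in~\eqref{eq:risk} pull in opposite directions. A small sample may select an action with a large gap. A large sample selects an action that has been lucky, and in random order its favorable outcomes have then been used up. \textsc{Follow-the-Recent-Leader} (FRL) balances these effects by randomizing the sample size.

\begin{algorithm}[h]
\caption{\textsc{Follow-the-Recent-Leader}}
\begin{algorithmic}
\STATE Play any action until the first outcome is revealed
\FOR{each later round}
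\STATE Let $s$ be the number of outcomes revealed so far
\STATE Draw $U$ uniformly from $[0,2]$
\STATE Set $n\gets\lceil sU^2\rceil$ if $s^{-1/4}\le U\le1$, and $n\gets s$ otherwise
\STATE Play the leader of the last $n$ revealed outcomes
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $T$ and every random-order input $\cS$ with empirical law $P$,
\[
R_T(\FRL,\cS)\le\sqrt T\,\psi_P(T^{1/8}/2)+O(T^{1/2-c}).
\]
Consequently,
\[
\lim_{T\to\infty}\frac{\inf_{\cA}R_T^{\RO}(\cA)}{\sqrt T}=\lim_{T\to\infty}\frac{R_T^{\RO}(\FRL)}{\sqrt T}=\gamma.
\]
\end{theorem}
\begin{proof}
Let $w_n$ be the expected number of rounds that use sample size $n$. The sizes are independent of the order, and the outcomes are exchangeable. Hence
\begin{equation}\label{eq:weights}
R_T(\FRL,\cS)\le1+\sum_{n=1}^{T-1}w_nr_n.
\end{equation}
The first branch of the algorithm selects $n$ only if $n\le s\le n^2$, and then with probability at most $(\sqrt n-\sqrt{n-1})/(2\sqrt s)$. The second selects $n$ only if $s=n$, with probability $(1+n^{-1/4})/2$. Using $1/(2\sqrt s)\le\sqrt s-\sqrt{s-1}$, we get
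\[
w_n\le\frac{1+n^{-1/4}}2+(\sqrt n-\sqrt{n-1})\big(\min\{\sqrt T,n\}-\sqrt{n-1}\big).
\]
In particular $w_n\le1+\sqrt n$. By~\eqref{eq:risk}, the sizes below $j_0=\lceil T^{1/4}\rceil$ contribute $O(T^{1/4})$ to~\eqref{eq:weights}.

For $n\ge2$ we have
\[
(\sqrt n-\sqrt{n-1})\sqrt{n-1}\ge\frac12-\frac1{2n}
\qquad\text{and}\qquad
\sqrt n-\sqrt{n-1}\le\sqrt{n+1}-\sqrt n+n^{-3/2}.
\]
The two terms equal to $1/2$ cancel, leaving
\[
w_n\le\sqrt T(\sqrt{n+1}-\sqrt n)+\sqrt T\,n^{-3/2}+n^{-1/4}.
\]
By~\eqref{eq:risk}, the last two terms contribute $O(T^{1/4})$ over $n\ge j_0$. The first contributes $\sqrt T\,\tau_{j_0}$, which Lemma~\ref{lem:key} bounds as required. The limits follow from $\Gamma(T^{1/8}/2)\to\gamma$ and Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Prediction with Experts and Delays}

Let $\cZ=[0,1]^k$, $\cF=\{1,\dots,k\}$ and $\ell(i,z)=z_i$, with $k\ge2$ fixed. Call a distribution on $\{0,1\}^k$ \emph{symmetric} if it is invariant under $z\mapsto\mathbf1-z$. Define
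\[
\gamma_k=\max_{P\text{ symmetric}}\E\max_iG_P(i).
\]
The maximum exists by compactness. We use the Sudakov--Fernique inequality: if centered Gaussian vectors satisfy $\E(G_i-G_j)^2\le\E(G'_i-G'_j)^2$ for all $i,j$, then $\E\max G\le\E\max G'$.

\begin{corollary}\label{cor:experts}
The experts problem is balanced, and $\Gamma(u)=\gamma_k$ for all $u$. If outcomes are revealed with delay $d$, its random-order minimax regret is $\gamma_k\sqrt T+O(d+T^{1/2-c})$.
\end{corollary}
\begin{proof}
Draw $z$ from any $P$, round its coordinates to $\{0,1\}$ without bias, and complement the result with probability $1/2$. The resulting law $P'$ is symmetric, so $\Delta_{P'}\equiv0$. By Jensen's inequality, no variance $\operatorname{Var}(z_i-z_j)$ has decreased. Thus $\psi_P(u)\le\psi_P(0)\le\psi_{P'}(0)=\psi_{P'}(u)$, which proves the first statement.

With delay, FRL spends $d$ more rounds waiting for its first outcome, and each value $s\ge1$ still occurs at most once. Since $r_n\ge0$, the bound~\eqref{eq:weights} grows by at most $d$. Lemma~\ref{lem:lower} applies unchanged.
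\end{proof}

To evaluate $\gamma_k$, let $d_{ij}=P(z_i\ne z_j)$ for a symmetric $P$. We can write $G_P(i)=\langle g,v_i\rangle$, where $g$ is a standard Gaussian vector and $v_i(z)=\sqrt{P(z)}(\frac12-z_i)$. Then $\|v_i\|=\frac12$ and $\|v_i-v_j\|^2=d_{ij}$. A uniformly random split of the experts into two nearly equal groups, as in \citet{KKW20}, gives
\begin{equation}\label{eq:split}
\gamma_k\ge\sqrt{\frac{\lfloor k^2/4\rfloor}{k(k-1)}}\;\E\max\{g_1,\dots,g_k\}.
\end{equation}
Equality holds for $k\le4$, which gives the values in Table~1. For $k=2$, this follows from $d_{12}\le1$. For $k=3$, it follows from $\E\max G_P=\sum_{i<j}\sqrt{d_{ij}/(8\pi)}$ and $\sum_{i<j}d_{ij}\le2$. For $k=4$, it follows because the regular tetrahedron has the largest mean width among tetrahedra in a given ball \citep{FT53,Lit18}.\footnote{For all even $k$, equality in~\eqref{eq:split} would follow in the same way from the simplex mean width conjecture \citep{Lit18}. Proofs of that conjecture have been announced, e.g.\ by \citet{Gol21}. We do not rely on them.}

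\subsection{The Three Models Have Different Constants}

In the rest of this section, $P^\star$ is a symmetric distribution attaining $\gamma_k$. The symbols $G$, $v_i$ and $d_{ij}$ refer to it.

\begin{theorem}\label{thm:strict}
For every $k\ge3$,
\[
\limsup_{T\to\infty}\frac{\inf_{\cA}R_T^{\iid}(\cA)}{\sqrt T}<\gamma_k<\liminf_{T\to\infty}\frac{\inf_{\cA}R_T^{\mathrm{ADV}}(\cA)}{\sqrt T}.
\]
The first inequality also holds for $k=2$.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:iid}. For the second, duplicating experts shows that $\gamma_k\ge\gamma_3>\gamma_2$. Hence at least three of the $v_i$ are distinct. They lie on a sphere, so their convex hull has dimension at least two and each $v_i$ is a vertex. A vertex meets at least two edges, and at most one of these is a diameter of the sphere. Thus some edge $[v_i,v_j]$ has length $\sqrt{d_{ij}}<1$.

Let $Q$ be uniform on $\{e_i,\mathbf1-e_i\}$, and define the Lipschitz functions
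\[
V(x)=\E\max(x+G),\qquad V'(x)=\E\max(x+G_Q).
\]
Choose $y$ such that $\langle y,\cdot\rangle$ is maximized on the hull exactly along $[v_i,v_j]$. Set $x_l=M\langle y,v_l\rangle$ for each expert $l$. As $M\to\infty$, dominated convergence gives $V(x)-x_i\to\sqrt{d_{ij}/(2\pi)}$. On the other hand, $V'(x)-x_i\ge1/\sqrt{2\pi}$. So $V'>V$ at a point in the support of $G$, and by continuity
\[
\E\max\{V(G),V'(G)\}>\E V(G)=\sqrt2\,\gamma_k.
\]

Let $T=2n$; an odd horizon changes the regret by $O(1)$. The adversary draws $n$ outcomes from $P^\star$ and computes $x=n^{-1/2}\sum_{t\le n}(\frac12\mathbf1-z_t)$. It draws the remaining outcomes from $Q$ if $V'(x)>V(x)$, and from $P^\star$ otherwise. This adversary is oblivious. Each loss has conditional mean $1/2$, so every learner pays $T/2$ in expectation. Apply Lemma~\ref{lem:clt} to the second half and the central limit theorem to the first. The expected regret is $\sqrt n\,\big(\E\max\{V(G),V'(G)\}+o(1)\big)$, which proves the claim.
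\end{proof}

\subsection{No Algorithm Is Optimal in Both Models}

\begin{theorem}\label{thm:both}
Fix $k\ge2$ and $\alpha>0$. There is $\varepsilon>0$ such that, for all large $T$, no algorithm satisfies both
\[
R_T^{\iid}(\cA)\le(\gamma_k-\alpha)\sqrt T
\qquad\text{and}\qquad
R_T^{\RO}(\cA)\le(\gamma_k+\varepsilon)\sqrt T.
\]
\end{theorem}
\begin{proof}
Suppose the second bound holds with $\varepsilon\le1$. Define the slack
\[
X(\cS)=\gamma_k+\varepsilon-R_T(\cA,\cS)/\sqrt T\ge0.
\]
By~\eqref{eq:next}, every algorithm has $R_T(\cA,\cS)\ge-K\sum_{n<T}u_n/T\ge-2K\sqrt T$. Hence $X\le4K$. By~\eqref{eq:bench}, the mean of $X$ under i.i.d.\ sampling from $P^\star$ is at most $\varepsilon+o(1)$.

We now tilt $P^\star$ in favor of the first expert. For fixed $\lambda>0$ and large $T$, let
\[
P_\lambda(z)=P^\star(z)\Big(1+\frac{\lambda(1-2z_1)}{\sqrt T}\Big).
\]
Its gaps are $\Delta_{P_\lambda}(i)=\lambda d_{1i}/\sqrt T$. So, as $T\to\infty$,
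\[
\psi_{P_\lambda}(\sqrt T)\to\zeta(\lambda):=\E\max_i\big(G(i)-\lambda d_{1i}\big).
\]
Since $d_{1i}=0$ implies $G(i)=G(1)$, we have $\zeta(\lambda)\to0$ as $\lambda\to\infty$.

The likelihood ratio of $P_\lambda^T$ to $(P^\star)^T$ has second moment $(1+\lambda^2/T)^T\le e^{\lambda^2}$. By Cauchy--Schwarz, the mean of $X$ under $P_\lambda^T$ is at most $\sqrt{4K\varepsilon e^{\lambda^2}}+o(1)$. Using~\eqref{eq:bench} again,
\begin{equation}\label{eq:rigid}
\frac{R_T^{\iid}(\cA,P_\lambda)}{\sqrt T}\ge\gamma_k-\zeta(\lambda)-\sqrt{4K\varepsilon e^{\lambda^2}}-o(1).
\end{equation}
Choose $\lambda$, and then $\varepsilon$, so that each of the two subtracted terms is at most $\alpha/3$.
\end{proof}

Inequality~\eqref{eq:rigid} also applies to \textsc{Simulation} with FTL as its routine. In a block of length $N$, that algorithm follows the leader of $n$ draws with replacement from $N$ past outcomes, with $n$ uniform in $\{0,\dots,N-1\}$. On i.i.d.\ inputs, two applications of Hoeffding's inequality show that it selects an expert of gap $\Delta$ with probability at most $2e^{-n\Delta^2/8}$. This expert costs $O(\min\{N\Delta,1/\Delta\})$ in the block. Summing over the doubling blocks, the stochastic regret on $P_\lambda$ is $O(\sqrt T(\log\lambda)/\lambda)$ for large $\lambda$. For a large fixed $\lambda$ and a small $\varepsilon$, this contradicts~\eqref{eq:rigid}. Its random-order constant is therefore strictly larger than $\gamma_k$.

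\section{The Exact Constant for Online Classification}

Let $\cH$ be a class of functions $h:\mathcal X\to\{0,1\}$ of finite VC dimension $v$. Outcomes are pairs $(x,y)$, actions are hypotheses, and the loss is $\mathbf 1\{h(x)\ne y\}$. With independent standard Gaussians $g_x$, define
\[
\gamma(\cH)=\sup_Q\ \E\max_{h\in\cH}\sum_x\sqrt{Q(x)}\,g_x\,h(x),
\]
where $Q$ ranges over finitely supported distributions on $\mathcal X$.

\begin{theorem}\label{thm:vc}
The random-order minimax regret of $\cH$ is $\gamma(\cH)\sqrt T+O(T^{1/2-c})$, and FRL attains it. The lower bound also holds for learners that see $x_t$ and then predict an arbitrary label. Empirical risk minimization has worst-case regret $(\frac\pi2\gamma(\cH)+o(1))\sqrt T$.
\end{theorem}
\begin{proof}
Let $P$ have marginal $Q$ on $\mathcal X$. The loss difference of $h$ and $h'$ has variance at most $Q(h\ne h')$. This is exactly the variance of the corresponding increment in the definition of $\gamma(\cH)$. By Sudakov--Fernique, $\psi_P(u)\le\gamma(\cH)$. If the labels are independent fair coins, all these variances are equalities and all gaps vanish. Hence $\Gamma\equiv\gamma(\cH)$ and the problem is balanced. Lemma~\ref{lem:lower} and Theorems~\ref{thm:ftl} and~\ref{thm:main} now give the stated values. Under fair labels, an improper learner also pays $T/2$ in expectation, so the lower bound applies to it.
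\end{proof}

For thresholds on the real line, the sum above is a standard Brownian motion $W$ sampled at finitely many times in $[0,1]$. For intervals, it is an increment of $W$. Refining the grid, and using the reflection principle and L\'evy's identity, gives
\begin{align*}
\gamma(\text{thresholds})&=\E\max_{t\le1}W_t=\sqrt{2/\pi},\\
\gamma(\text{intervals})&=\E\max_{s\le t\le1}(W_t-W_s)=\E\max_{t\le1}|W_t|=\sqrt{\pi/2}.
\end{align*}
In general, a shattered set gives $\gamma(\cH)\ge\sqrt{v/(2\pi)}$, with equality for the class of all labelings of $v$ points. Dudley's entropy bound gives $\gamma(\cH)\le C\sqrt v$ for an absolute constant $C$.

\section{Conclusion and Further Directions}

The bounds of \citet{BCC25} for classification, and for experts with delay $o(\sqrt T)$, can be lowered to $(\gamma+o(1))\sqrt T$ and no further. Reaching this value requires changing their algorithms, and randomizing the sample size is enough.

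Our results concern a fixed problem with full feedback and a growing horizon. They do not determine the constants for budget constraints or for bandits with switching costs. The size of the second-order term, and a closed form for $\gamma_k$ for general $k$, are also left open here.

\appendix
\section{Gaussian Approximation for Sampling without Replacement}\label{app:clt}

We first treat finitely many actions. The proof combines the soft-maximum interpolation of \citet{Cha05} and \citet{CCK13} with the swapping argument of Stein's method for combinatorial sums \citep{Bol84}.

\begin{lemma}\label{lem:finite}
Let $x_1,\dots,x_T\in[-1,1]^N$ sum to zero, where $N\ge2$. Let $I$ be a uniform subset of $\{1,\dots,T\}$ of size $n$, with $1\le n<T$. Put $q=\sqrt{T/(n(T-n))}$ and $Y=q\sum_{i\in I}x_i$. If $Z$ is a centered Gaussian vector with covariance $\Sigma=\frac1{T-1}\sum_ix_ix_i^\top$, then for all $b\in\mathbb R^N$,
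\[
|\E\max(Y+b)-\E\max(Z+b)|\le17(q\log^2N)^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $f$ be smooth, and suppose the absolute values of its third partial derivatives sum to at most $M$ at every point. We have
\[
Y=\frac qT\sum_{i\in I,\,j\notin I}(x_i-x_j),
\qquad\Pr(i\in I,\,j\notin I)=\frac1{q^2(T-1)}\quad(i\ne j).
\]
Let $Y_{ij}$ be $q$ times the sum of the vectors in a uniform $(n-1)$-subset that avoids $i$ and $j$. Pairing $(i,j)$ with $(j,i)$ gives
\begin{align*}
\E\langle Y,\nabla f(Y)\rangle
&=\frac1{qT(T-1)}\sum_{i<j}\E\big\langle x_i-x_j,\nabla f(Y_{ij}+qx_i)-\nabla f(Y_{ij}+qx_j)\big\rangle\\
&=\frac1{T(T-1)}\sum_{i<j}(x_i-x_j)^\top\,\E\nabla^2f(\xi_{ij})\,(x_i-x_j),
\end{align*}
where $\xi_{ij}$ is uniform on the segment from $Y_{ij}+qx_i$ to $Y_{ij}+qx_j$.

The subset defining $Y_{ij}$ can be obtained from $I\setminus\{i,j\}$ by adding or removing at most one random element. Under this coupling, $\|\xi_{ij}-Y\|_\infty\le4q$. Also, $\sum_{i<j}(x_i-x_j)(x_i-x_j)^\top=T(T-1)\Sigma$. Replacing each $\xi_{ij}$ by $Y$ therefore shows that
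\begin{equation}\label{eq:stein}
\big|\E\langle Y,\nabla f(Y)\rangle-\E\operatorname{tr}(\Sigma\nabla^2f(Y))\big|\le8qM.
\end{equation}

Now let $F(y)=\beta^{-1}\log\sum_le^{\beta(y_l+b_l)}$. Then $0\le F(y)-\max(y+b)\le(\log N)/\beta$, and the third partial derivatives of $F$ have absolute sum at most $6\beta^2$. Take $Z$ independent of $Y$, and set $f_t(y)=F(\sqrt t\,y+\sqrt{1-t}\,Z)$. Gaussian integration by parts gives
\[
\frac d{dt}\E f_t(Y)=\frac1{2t}\E\big[\langle Y,\nabla f_t(Y)\rangle-\operatorname{tr}(\Sigma\nabla^2f_t(Y))\big].
\]
Apply~\eqref{eq:stein} conditionally on $Z$, with $M=6\beta^2t^{3/2}$, and integrate over $t\in(0,1)$. This yields $|\E F(Y)-\E F(Z)|\le16q\beta^2$. The choice $\beta=((\log N)/q)^{1/3}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We use two published inequalities. First, consider a class of functions bounded in absolute value by one, with second moments at most $\delta^2$. Let $J(\delta)=\sup_Q\int_0^\delta\sqrt{1+\log N_Q(\epsilon)}\,d\epsilon$, where $N_Q$ is its covering number in $L_2(Q)$. Its empirical process on $n$ i.i.d.\ samples, normalized by $\sqrt n$, has expected supremum norm
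\[
O\Big(J(\delta)+\frac{J(\delta)^2}{\delta^2\sqrt n}\Big)
\]
\citep[Theorem~2.1]{VW11}. Second, a convex function of a sum of sampled vectors has no larger expectation without replacement than with replacement. This is Hoeffding's comparison \citep[Proposition~A.1.9]{VW96}.

Consider a random-order input. The processes $Y_n$ and $-Y_{T-n}$ have the same law, and $u_n\le\sqrt{2n}$ for $n\le T/2$. By~\eqref{eq:entropy}, $J(\delta)=O(\delta^{1-p/2})$ both for the losses and for their differences. The two inequalities thus give $\E\sup|Y_n|=O(1)$ and
\[
\E\sup_{\|a-a'\|_P\le\delta}|Y_n(a)-Y_n(a')|=O(\delta^{1-p/2})\qquad\text{for }m_n^{-1/4}\le\delta\le1.
\]
Dudley's entropy bound gives the same estimates for $G_P$, for every $\delta\in(0,1]$.

Take $\delta=m_n^{-1/16}$, and partition $\cF$ into $N$ cells of radius $\delta$, with $\log N=O(m_n^{1/8})$. On each cell, replace both processes by their values at its center, and replace $b$ by its supremum. This changes each expected supremum by $O(\delta^{1-p/2})$.

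Apply Lemma~\ref{lem:finite} to the vectors $\mu_P-\ell(\cdot,z)$, $z\in\cS$, restricted to the centers. Since $q\le\sqrt{2/m_n}$, the error is $O(m_n^{-1/12})$. The Gaussian vector in that lemma is $\sqrt{T/(T-1)}\,G_P$, and removing the factor costs $O(1/T)$. This proves the comparison with $\kappa=(2-p)/32$.

For i.i.d.\ inputs, fix $P$ and $n$, and take multisets on the support of $P$ whose empirical laws converge to $P$ as $T\to\infty$. Then $u_n\to\sqrt n$, the first $n$ outcomes converge in law to $P^n$, and all the bounds pass to the limit.
\end{proof}

\end{document}
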